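\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{\tilde\ell}
\DeclareMathOperator{\err}{err}

\title{Loss Geometry Determines When Gradient Descent Overfits\\ in Separable Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the classification error of unregularized gradient descent (GD) on linearly separable data with $k$ classes, for general convex smooth losses and any number of steps. Existing risk bounds at this level of generality control the surrogate loss, and become vacuous as training continues. We prove an upper bound on the zero-one error for all such losses, and lower bounds for each symmetric loss whose gradient shrinks as the margins grow. In the latter class, which contains every binary loss, this gives a necessary and sufficient condition for GD not to overfit in the long run: the gradient of the loss template near a face of the positive orthant must dominate its gradient on the diagonal. We also characterize the losses that attain the optimal $1/n$ rate. For $k=2$ we determine the worst-case error of every loss at every time up to a factor $\log n$, and its limit superior up to a universal constant. The decay rate of the loss does not decide these questions. For every $k\ge3$ there is an exponentially decaying loss with which GD has constant test error at all large times, however large the sample. This is impossible for $k=2$. The upper bound rests on a fractional form of sample compression that GD satisfies.
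\end{abstract}

\section{Introduction}

A basic question about gradient methods is why they generalize when run without regularization, long after they fit the training set. Separable linear classification is the standard test case. For the logistic loss, gradient descent (GD) converges in direction to the max-margin classifier \cite{soudry}, and analogous results hold for multiclass losses with exponential tails \cite{ravi}. Shamir \cite{shamir} proved a finite-time counterpart for the binary exponential and logistic losses. After $T$ steps on $n$ examples with margin $\gamma$, the classification error is $\widetilde O(1/(\gamma^2\min\{T,n\}))$, so these losses never overfit.

For general losses, the theory concerns the surrogate risk. Schliserman and Koren \cite{sk22,sk23} bounded this risk in the binary case in terms of the decay rate of the loss. In \cite{sk25} they treated $k$ classes. There the bound also depends on the norm in which the \emph{template} of the loss is smooth, where the template $\tl:\R^{k-1}\to\R$ expresses the loss as a function of the $k-1$ margins \cite{wangscott}.

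These results leave the quality of the classifier open. For fixed $n$ the risk bounds diverge as $T\to\infty$, and, as noted in \cite{sk23}, a large surrogate risk need not mean many mistakes. Moreover, the matching lower bounds construct one hard loss for each decay rate, so they do not describe a given loss. With which losses can GD be run indefinitely? What is the test error for a given loss at a given time? Does the geometry of a multiclass loss affect the predictions, or only the value of the surrogate? Related questions on sample complexity and early stopping were raised by Ji et al.\ \cite{ji}.

In this work we answer these questions for the worst-case expected classification error $\cE(T)$ over distributions with margin $\gamma$. Consider first $k=2$, and let $R(s)$ solve $R=s|\tl'(R)|$. For every convex, smooth, nonincreasing loss with $\tl'(0)<0$, we show that GD with step size $\eta$ has
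\begin{equation}\label{eq:intro1}
\cE(T)\approx\min\Big\{1,\ \max_{\gamma\le\theta\le1}\frac{R(\theta^2\eta T)}{\theta\gamma n\,R(\eta T/n)}\Big\}.
\end{equation}
The two sides agree up to a factor $O(\log n)$ at every $T$, and their limits superior agree up to a universal constant.

For general $k$, suppose that $\tl$ is symmetric and that $\|\nabla\tl\|_1$ is positive and nonincreasing in each margin, as it is for cross-entropy. We show that $\limsup_T\cE(T)$ tends to zero with $n$, for every $\gamma$, if and only if
\begin{equation}\label{eq:intro2}
\lim_{s\to0}\ \limsup_{m\to\infty}\ \frac{\|\nabla\tl(m,m,\dots,m)\|_1}{\|\nabla\tl(sm,Km,\dots,Km)\|_1}=0\qquad\text{for every }K\ge1 .
\end{equation}
In words, an example with one relatively small margin must receive a much larger gradient than an example whose margins are all large. No upper bound on the decay of the loss implies this condition.

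In terms of techniques, we do not use uniform convergence. We give each training example a weight proportional to the gradient it has accumulated. The total weight is small, and deleting a set of examples of small weight cannot cause a mistake on that set. This acts as a fractional sample compression scheme. The lower bounds use one family of distributions for all losses. In it, frequent examples push a group of rarer examples toward the decision boundary, and GD fits the rarer examples by memorizing their noise.

\subsection{Summary of Contributions}
\begin{itemize}
\item Theorem~\ref{thm:upper} bounds the classification error of the last iterate, in expectation and with an exponential tail. It holds for all $k,n,T$ and needs no assumption on the tail of the loss.
\item Theorems~\ref{thm:lower} and~\ref{thm:binary} are lower bounds for each individual loss. For $k=2$ they match the upper bound at all times up to a factor $O(\log n)$.
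\item Theorem~\ref{thm:char} proves the criterion \eqref{eq:intro2} and a similar criterion for the rate $O(1/n)$. For submodular losses, Theorem~\ref{thm:sub} determines the long-run error up to a factor $O(\log k)$ and identifies its exact exponent in $n$.
\item Section~\ref{sec:examples} applies these results. One exponentially decaying loss overfits permanently as soon as $k\ge3$. For standard templates of the two geometries compared in \cite{sk25}, the long-run sample complexities agree when the tail is logistic, and differ by a power of $k$ when it is polynomial.
\end{itemize}
All our bounds are dimension-free, and the lower bounds use dimension polynomial in $n$ and $1/\gamma$. For templates that are not symmetric or not monotone in the above sense, we prove only the upper bounds.

\subsection{Additional related work}

\paragraph{General losses on separable data.}
The implicit bias of GD can change when the tail is not exponential \cite{nacson}. In the binary case, Ji et al.\ \cite{ji} showed that GD and the regularization path have the same limiting direction when either has one. They also showed that this direction can have a margin polynomially small in $n$, and built a loss with alternating tails for which it does not exist. Our norm bound uses the optimality condition of the regularized problem, as their margin bound does. Our staircase example is in the spirit of their alternating loss. Shamir \cite{shamir} bounded the empirical margin distribution for general binary losses, and observed that margin-based generalization bounds follow. Wang et al.\ \cite{wang} studied polynomial tails on a mixture model. None of these works characterizes the losses that overfit.

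\paragraph{Stability and compression.}
Bounding leave-one-out mistakes by comparing a margin with a dual coefficient is due to Jaakkola and Haussler \cite{jh}; see also Zhang \cite{zhang}. Nonexpansiveness of gradient steps is the basis of the stability analyses in \cite{hardt,sk22}. Stable compression gives optimal bounds for the hard-margin SVM \cite{bousquet,hk}, but it does not apply directly to GD, whose output depends on all examples. Lemma~\ref{lem:frac} is a weighted form of the double counting used for LP-type problems \cite{gw}.

\paragraph{Lower bounds.}
Pairs of conflicting examples appear in the lower bounds of \cite{shamir,sk23,sk25}. Memorization of a minority through noise coordinates appears in \cite{sagawa}. Our construction combines these two devices. The new ingredient is a barrier argument that controls the dynamics without a formula for the loss.

\section{Problem Setup}

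Let $\D$ be a distribution over pairs $(x,y)\in\R^d\times[k]$ with $\|x\|_2\le1$, where $k\ge2$. We write $v[j]$ for the $j$th entry of a vector, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Let $D_yv=(v[y]-v[j])_{j\ne y}\in\R^{k-1}$. The \emph{margins} of $W\in\R^{k\times d}$ on $(x,y)$ are the entries of $D_yWx$. Each is a $\sqrt2$-Lipschitz function of $W$.

\begin{assumption}[Separability]\label{as:sep}
For some $\gamma\in(0,1]$ there is $W^*$ with $\|W^*\|\le1$ whose margins are all at least $\gamma$, almost surely.
\end{assumption}

The classification error is $\err(W)=\Pr_{(x,y)\sim\D}(\min_j(D_yWx)[j]\le0)$. Throughout, $c$ denotes a positive universal constant that may change between occurrences, and $\gamma_0=1/4000$.

\subsection{Loss Functions and Templates}

The loss of a score vector $v\in\R^k$ on label $y$ is $\ell_y(v)=\tl(D_yv)$. For a differentiable template $\tl$, let $g_j=-\partial_j\tl$ and $G=\sum_jg_j$, and define
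\[
G_+(m)=G(m\one),\qquad G_-(r,Q)=\inf\{G(u):\min_ju[j]\le r,\ \max_ju[j]\le Q\},\qquad G_-(r)=G_-(r,\infty).
\]
Thus $G_+$ measures the gradient on the diagonal, and $G_-$ the gradient near a face of the orthant.

\begin{definition}[Admissible template]
A template is \emph{admissible} if it is nonnegative, convex and nonincreasing in each coordinate, each $\nabla\ell_y$ is $\mu$-Lipschitz in the Euclidean norm, and $G_-(0)>0$.
\end{definition}

All templates below are admissible, so $G=\|\nabla\tl\|_1$. The last condition says that misclassified examples receive a gradient bounded away from zero. The $\beta$-smooth templates with respect to $L_p$ studied in \cite{sk25} satisfy the other conditions with $\mu=3\beta k^{2/p}$.

The vector $-\nabla\ell_y(v)$ has $y$th entry $G(D_yv)$, and its other entries are the numbers $-g_j(D_yv)$. Increasing $v[y]$ shifts $D_yv$ along $\one$. Hence
\begin{equation}\label{eq:basic}
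\|\nabla\ell_y(v)\|\le\sqrt2\,G(D_yv),\qquad m\mapsto G(u+m\one)\text{ is nonincreasing and $\mu$-Lipschitz}.
\end{equation}
It follows that $G_-(m)\le G_+(m)$ are both nonincreasing and $\mu$-Lipschitz in $m$.

\begin{definition}[Monotone and submodular templates]
Let $\tl$ be admissible and invariant under permutations of its coordinates. It is \emph{monotone} if $G$ is nonincreasing in each coordinate. It is \emph{submodular} if $\partial_i\ell_y(v)$ is nonincreasing in $v[j]$ for all $y$ and all $i\ne j$.
\end{definition}

A monotone template has $G_-(r,Q)=G(r,Q,\dots,Q)$ for $r\le Q$. Submodular templates are monotone, as one sees by taking $i=y$. Every admissible binary template is submodular, with $G_-=G_+=|\tl'|$. Cross-entropy and sums of binary losses are also submodular.

\subsection{Unregularized Gradient Descent}

Given $n$ i.i.d.\ examples, let $\widehat L(W)=\frac1n\sum_i\ell_{y_i}(Wx_i)$. GD starts at $W_0=0$ and sets $W_{t+1}=W_t-\eta\nabla\widehat L(W_t)$. We fix any step size $0<\eta\le1/(2\mu)$, which covers the step size of \cite{sk25}, and write $\tau=\eta T$ for $T\ge1$. The quantities of interest are
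\[
\cE(T)=\sup_{d,\D}\E\,\err(W_T),\qquad \cE_\infty=\limsup_{T\to\infty}\cE(T),
\]
where $\D$ ranges over distributions that satisfy Assumption~\ref{as:sep} with the given $\gamma$.

For $s>0$, let $R_\pm(s)>0$ be the unique solution of $m=sG_\pm(m)$. Since $G_\pm$ is nonincreasing,
\begin{equation}\label{eq:R}
m\le R_\pm(s)\iff m\le sG_\pm(m),\qquad R_\pm(s)\le R_\pm(ts)\le tR_\pm(s)\quad(t\ge1).
\end{equation}
If $G_\pm$ is positive everywhere, then $R_\pm(s)\to\infty$. Define
\[
B(\tau)=\max_{\gamma\le\theta\le1}\frac{R_+(\theta^2\tau)}{\theta},\qquad F(\tau)=\frac{B(\tau)}{\gamma n\,R_-(\tau/n)} .
\]
Informally, $B(\tau)$ is the largest norm that GD can reach by time $\tau$, and $R_-(\tau/n)$ is the margin that a single example can build through its own gradient. Finally, with the convention $0/0=0$ in this formula, let
\[
\kappa=\min\Big\{\ln\frac3\gamma,\ \sup_u\sum_j\frac{g_j(u)}{G_+(u[j])}\Big\}\ \ge1 .
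\]
For $k=2$ we have $\kappa=1$.

\section{Error Bounds for GD on Multiclass Losses}\label{sec:upper}

Our upper bound holds for every admissible template.

\begin{theorem}\label{thm:upper}
Let $\D$ satisfy Assumption~\ref{as:sep}. Fix $T,n\ge1$ and $r>0$, and set
\[
b=B(\kappa\tau),\qquad \varepsilon=\frac{36\,b}{\gamma}\Big(\frac1{\tau\,G_-(r,26b)}+\frac1{nr}\Big).
\]
Then $\E\,\err(W_T)\le\varepsilon$. For $\delta\in[e^{-n},1)$, with probability at least $1-\delta$ we have $\err(W_T)\le e\varepsilon\lceil\ln(1/\delta)\rceil$. In particular,
\begin{equation}\label{eq:upper}
\cE(T)\le\frac{72\,B(\kappa\tau)}{\gamma n\,R_-(\tau/n)}\le72\,\kappa F(\tau).
\end{equation}
\end{theorem}

We first present the two tools used in the proof.

\subsection{Fractional Sample Compression}

\begin{lemma}\label{lem:frac}
Let $\mathcal A$ be a learning rule that ignores the order of its input. Suppose that, almost surely, each sample $z_J=(z_i)_{i\in J}$ with $|J|\le2n$ has weights $\pi^J_i\ge0$ of total at most $n\varepsilon$ with the following property: if $I\subseteq J$ is nonempty and $\mathcal A(z_{J\setminus I})$ misclassifies $z_i$ for all $i\in I$, then $\sum_{i\in I}\pi^J_i\ge1$. Then
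\[
\E\big[\err(\mathcal A(z_{[n]}))^l\big]\le l!\,\varepsilon^l\qquad\text{for }l=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Call $I\subseteq J$ \emph{bad in $J$} if $\mathcal A(z_{J\setminus I})$ misclassifies all of $z_I$. Let $N_l(J)$ count the bad sets of size $l$, so that $N_0(J)=1$. If $I$ is bad in $J$ and $i\in I$, then $I\setminus\{i\}$ is bad in $J\setminus\{i\}$. Therefore, for $l\ge1$,
\[
N_l(J)\le\sum_{I\text{ bad},\,|I|=l}\ \sum_{i\in I}\pi_i^J\le\sum_{i\in J}\pi_i^J\,N_{l-1}(J\setminus\{i\}).
\]
By induction, $N_l(J)\le(n\varepsilon)^l$. The $l$th moment of the error is the probability that $l$ fresh examples are all misclassified. By exchangeability it equals $\E N_l([n+l])/\binom{n+l}{l}$, and $\binom{n+l}l\ge n^l/l!$.
\end{proof}

\subsection{Implications of Template Geometry on the Iterates}

For a sample indexed by $J$, let $f_J(W)=\frac1n\sum_{i\in J}\ell_{y_i}(Wx_i)$. The normalization is $1/n$ whatever the size of $J$. Let $W^J_t$ be the iterates of GD on $f_J$, and let $u^J_{i,t}=D_{y_i}W_t^Jx_i$. If $|J|\le2n$, then $f_J$ is convex and $1/\eta$-smooth, so its gradient step is nonexpansive. The next lemma is proved in Appendix~\ref{app:upper}.

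\begin{lemma}\label{lem:norm}
Let $|J|\le2n$, let the sample be separable with margin $\gamma$, and let $b=B(\kappa\tau)$. Then
\[
\|W_T^J\|\le18b,\qquad \frac\eta n\sum_{i\in J}\sum_{t<T}G(u^J_{i,t})\le\frac{18b}\gamma,\qquad \frac1n\sum_{i\in J}G(u^J_{i,T})\le\frac{36b}{\gamma\tau}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We may assume $G_-(r,26b)>0$. We apply Lemma~\ref{lem:frac} to the rule $z_J\mapsto W^J_T$, with
\[
\alpha_i=\frac\eta n\sum_{t<T}G(u_{i,t}^J),\qquad \pi_i^J=\frac{2\alpha_i}r+\frac{G(u^J_{i,T})}{G_-(r,26b)}.
\]
By Lemma~\ref{lem:norm}, these weights sum to at most $n\varepsilon$.

Fix $I\subseteq J$. A step on $f_J$ from $W_t^J$ is a step on $f_{J\setminus I}$ plus the term $-\eta\nabla f_I(W_t^J)$. Nonexpansiveness and \eqref{eq:basic} give
\[
\|W_T^J-W_T^{J\setminus I}\|\le\eta\sum_{t<T}\|\nabla f_I(W^J_t)\|\le\sqrt2\sum_{i\in I}\alpha_i .
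\]
So deleting $I$ changes every margin by at most $2\sum_{i\in I}\alpha_i$.

Suppose that $W_T^{J\setminus I}$ misclassifies $z_j$ for some $j\in I$. If all entries of $u^J_{j,T}$ exceed $r$, then $2\sum_{i\in I}\alpha_i\ge r$. Otherwise some entry is at most $r$. All entries are at most $18\sqrt2\,b\le26b$, so $G(u^J_{j,T})\ge G_-(r,26b)$. In both cases $\sum_{i\in I}\pi_i^J\ge1$.

Lemma~\ref{lem:frac} with $l=1$ now bounds the expectation. The tail bound is Markov's inequality for the moment of order $l=\lceil\ln(1/\delta)\rceil$. For \eqref{eq:upper}, take $r=R_-(\tau/n)$, so that $\tau G_-(r,26b)\ge\tau G_-(r)=nr$, and use \eqref{eq:R}.
\end{proof}

\section{Tightness for Individual Losses}\label{sec:lower}

The two terms in Theorem~\ref{thm:upper} have counterparts in a lower bound for every monotone template.

\begin{theorem}\label{thm:lower}
Let $\tl$ be monotone, $\gamma\le\gamma_0$ and $T,n\ge1$. Take any $\theta\in[2\gamma,1]$, $\sigma\in[\gamma,1/5]$ and $r>0$, and set $b=R_+(\theta^2\tau)/\theta$ and $Q=\sigma b/32$. Then
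\[
\cE(T)\ge c\,\min\Big\{1,\ \frac{\theta\,G_+(6\theta b)}{\sigma\,G(r,Q,\dots,Q)},\ \frac b{\sigma nr}\Big\},
\]
where a fraction with zero denominator is read as $+\infty$.
\end{theorem}

To compare this with Theorem~\ref{thm:upper}, take $\sigma$ of order $\gamma$ and note that $\theta G_+(\theta b)=b/\tau$. The factor $6$ inside $G_+$ matters when the gradient drops abruptly. For two classes we can remove it at a logarithmic cost.

\begin{theorem}\label{thm:binary}
Let $k=2$, $\gamma\le\gamma_0$ and $n\ge2$. For every admissible template and every $T\ge1$,
\[
c\,\min\{1,F(\tau)/\ln n\}\le\cE(T)\le72\,F(\tau).
\]
\end{theorem}

We sketch the construction here and give full proofs in Appendix~\ref{app:lower}. A frequent \emph{anchor} $\theta e_1$ has label $1$. With probability $p$, the example is \emph{noisy}: it has label $2$ and equals $\sigma e_1+4\sigma e_2+\frac12e_I$ for a random coordinate $I$. As GD increases the margins of the anchor, it lowers the margin of the noisy examples against class $1$. When $p$ is below the second term of Theorem~\ref{thm:lower}, their combined gradient is too weak to keep that margin above $r$. When $p$ is also below the third term, they owe their entire margin to the coordinates $e_I$. A fresh noisy example has a new coordinate and is misclassified.

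\section{A Characterization of Overfitting}\label{sec:char}

We now let $T\to\infty$. If $G_+$ vanishes somewhere, then $R_+$ is bounded and \eqref{eq:upper} gives $\cE_\infty=O(1/(\gamma^2n))$. In this section we therefore assume that $G_+>0$ everywhere. For $0<s\le1\le K$, define
\[
\Psi_K(s)=\limsup_{m\to\infty}\frac{G_+(m)}{G_-(sm,Km)}\in[0,\infty].
\]
This is nondecreasing in $s$. For monotone templates it is the quantity in \eqref{eq:intro2}.

\begin{theorem}\label{thm:char}
Let $\tl$ be monotone.
\begin{enumerate}
\item[(a)] $\cE_\infty\to0$ as $n\to\infty$ for every $\gamma$ if and only if $\lim_{s\to0}\Psi_K(s)=0$ for every $K$. Otherwise $\inf_n\cE_\infty>0$ for all small $\gamma$.
\item[(b)] $\sup_nn\,\cE_\infty<\infty$ for every $\gamma$ if and only if for every $K$ there is $s>0$ with $\Psi_K(s)=0$.
\end{enumerate}
Quantitatively, for $0<s\le1$ and $1\le K\le\gamma_0/\gamma$,
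\begin{equation}\label{eq:sandwich}
\frac cK\min\Big\{1,\Psi_K(s),\frac1{\gamma^2ns}\Big\}\le\cE_\infty\le\frac{36\kappa}\gamma\Psi_{26/\gamma}(s)+\frac{36}{\gamma^2ns}.
\end{equation}
The upper bound holds for every $\gamma$ and every admissible template, and so do both ``if'' statements.
\end{theorem}

\begin{proof}
Let $b=B(\kappa\tau)$ and $m=\gamma b$, so that $m\to\infty$ with $T$. For the $\theta$ that attains the maximum in $B(\kappa\tau)$, we have $b=\kappa\tau\theta G_+(\theta b)\le\kappa\tau G_+(m)$. Theorem~\ref{thm:upper} with $r=sm$ gives the upper bound.

For the lower bound, take $\theta=2\gamma$ and $\sigma=800K\gamma\le1/5$. Given a large $m$, let $T$ be the last time at which $b=R_+(\theta^2\eta T)/\theta$ satisfies $6\theta b\le m$. Then $T\to\infty$ with $m$, and \eqref{eq:R} gives $6\theta b\ge m/2$. Hence $b\ge m/(24\gamma)$ and $Q=25K\gamma b\ge Km$. Theorem~\ref{thm:lower} with $r=sm$ and monotonicity give
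\[
\cE(T)\ge\frac cK\min\Big\{1,\frac{G_+(m)}{G_-(sm,Km)},\frac1{\gamma^2ns}\Big\}.
\]
Taking the limit superior in $m$ proves \eqref{eq:sandwich}.

The ``if'' statements follow from the upper bound. If $\inf_s\Psi_K(s)>0$ for some $K$, let $s\to0$ in the lower bound to finish (a). If $\Psi_K(s)>0$ for some $K$ and all $s$, then $\liminf_nn\,\cE_\infty\ge c/(K\gamma^2s)$ for all $s$ and all $\gamma\le\gamma_0/K$, which finishes (b).
\end{proof}

For submodular templates we obtain the rate itself. Let $F_\infty=\limsup_{\tau\to\infty}F(\tau)$, and let
\[
\nu=\sup\big\{a\ge0:\ \text{for some }C,\ \ G_-(\lambda m)\le C\lambda^{-a}G_-(m)\text{ for all }\lambda\ge1\text{ and all large }m\big\}.
\]
In the language of regular variation \cite{bgt}, $-\nu$ is the upper Matuszewska index of $G_-$. It measures the slowest decrease of the gradient between two scales. It can be zero even if the loss decays very quickly.

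\begin{theorem}\label{thm:sub}
Let $\tl$ be submodular, $\gamma\le\gamma_0$ and $\gamma^2n\ge1$. Then $\kappa\le1+\ln(k-1)$, and the following hold.
\begin{enumerate}
\item[(a)] $c\min\{1,F_\infty\}\le\cE_\infty\le72\,\kappa F_\infty$.
\item[(b)] If $G_+(m)\le\Gamma\,G_+(6m)$ for all $m\ge0$, then $\cE(T)\ge(c/\Gamma)\min\{1,F(\tau)\}$ for every $T$.
\item[(c)] $\cE_\infty\ge c\,(\gamma^2n)^{-\nu/(1+\nu)}$. For fixed $\tl$ and $\gamma$, $\cE_\infty=n^{-\nu/(1+\nu)+o(1)}$ as $n\to\infty$. Here $\nu/(1+\nu)$ means $1$ if $\nu=\infty$.
\item[(d)] $\liminf_{T\to\infty}\cE(T)\le72\sqrt{k\kappa/(\gamma^2n)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sub}. By (c), a submodular loss avoids overfitting exactly when $\nu>0$. By (d), even when $\nu=0$, GD returns infinitely often to a small error. Both statements apply to all binary losses.

\section{Examples}\label{sec:examples}

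In this section $\gamma\le\gamma_0$ and $\gamma^2n\ge1$. The proofs are in Appendix~\ref{app:examples}.

\subsection{Exponentially decaying losses that overfit}

The first example is a binary \emph{staircase} loss, $\tl(m)=\int_m^\infty G$. For each integer $j\ge2$, let $G=e^{-(j+1)!-1}$ on $[j!+1,(j+1)!]$. Let $G$ be linear between these intervals and constant to their left. The second example is defined for $k\ge3$ by
\begin{equation}\label{eq:mixed}
\tl(u)=\tfrac12\sum_j(1-u[j])_+^2+\ln(1+e^{-\bar u}),\qquad \bar u=\frac1{k-1}\sum_ju[j].
\end{equation}
Both satisfy $\tl(u)\le\sum_je^{-u[j]}$ on the positive orthant, so both are exponentially tailed in the sense of \cite{sk25}.

\begin{corollary}\label{cor:overfit}
For both templates, $\cE(T)=\widetilde O(1/(\gamma^2n))$ at $T=\lceil n/\eta\rceil$, and the training error is zero for all large $T$. Nevertheless, for every $n$:
\begin{enumerate}
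\item[(a)] the staircase loss has $\cE_\infty\ge c$;
\item[(b)] for the template \eqref{eq:mixed}, there is a single distribution with margin $\gamma$ on which $\E\,\err(W_T)\ge c$ for all large $T$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:sub}(d), no binary loss behaves as in (b). The cause is the shape of the template. Far from the origin, \eqref{eq:mixed} rewards only the average margin, and it lets a single margin stay bounded.

\subsection{Dependence on the number of classes}

Let $\phi$ be a twice differentiable nonnegative binary loss with $g=-\phi'>0$ and $0\le\phi''\le g\le1$. Consider
\[
\tl_{\rm sum}(u)=\sum_j\phi(u[j]),\qquad \tl_{\rm soft}(u)=\phi\Big(-\ln\sum_je^{-u[j]}\Big).
\]
They are $1$-smooth with respect to $L_2$ and $L_\infty$ respectively, the two geometries whose surrogate risks are separated by a factor $k$ in \cite{sk25}. For logistic $\phi$, the second is cross-entropy.

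\begin{corollary}\label{cor:k}
\begin{enumerate}
\item[(a)] If $\phi$ is the logistic loss, both templates have $\cE(T)=\Theta(1/(\gamma^2n))$ whenever $\tau\ge kn^2$, with universal constants.
\item[(b)] If $g(m)=\Theta((1+m)^{-\alpha-1})$ for $m\ge0$, where $\alpha>0$, then with constants that depend only on $\phi$,
\[
\cE_\infty^{\rm soft}=\Theta\big((\gamma^2n)^{-\frac{\alpha+1}{\alpha+2}}\big),\qquad
\cE_\infty^{\rm sum}=\Theta\big(\min\{1,\ k^{\frac1{\alpha+2}}(\gamma^2n)^{-\frac{\alpha+1}{\alpha+2}}\}\big).
\]
\end{enumerate}
\end{corollary}

With a logistic tail, then, the long-run error of either template has no dependence on $k$. With a polynomial tail, the sum template needs $\Theta(k^{1/(\alpha+1)})$ times as many examples to reach the same small error.

\begin{thebibliography}{99}
\bibitem{bgt} N. Bingham, C. Goldie and J. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
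\bibitem{bousquet} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
\bibitem{gw} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 2001.
\bibitem{hk} S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.
\bibitem{hardt} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
\bibitem{jh} T. Jaakkola and D. Haussler. Probabilistic kernel regression models. AISTATS, 1999.
\bibitem{ji} Z. Ji, M. Dud\'ik, R. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
\bibitem{nacson} M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro and D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.
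\bibitem{ravi} H. Ravi, C. Scott, D. Soudry and Y. Wang. The implicit bias of gradient descent on separable multiclass data. NeurIPS, 2024.
\bibitem{sagawa} S. Sagawa, A. Raghunathan, P. W. Koh and P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.
\bibitem{sk22} M. Schliserman and T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022.
\bibitem{sk23} M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. NeurIPS, 2023.
\bibitem{sk25} M. Schliserman and T. Koren. Multiclass loss geometry matters for generalization of gradient descent in separable classification. arXiv:2505.22359, 2025.
\bibitem{shamir} O. Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 2021.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
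\bibitem{wang} K. A. Wang, N. Chatterji, S. Haque and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.
\bibitem{wangscott} Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. \emph{JMLR}, 2024.
\bibitem{zhang} T. Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 2003.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We first record two standard properties of GD.

\begin{lemma}\label{lem:gd}
Let $f$ be convex and $1/\eta$-smooth, and let $W_t$ be the iterates of GD on $f$ from $0$. Let $P$ minimize $f(W)+\|W\|^2/(2\tau)$. Then $\|W_T\|\le3\|P\|$ and $\tau\|\nabla f(W_T)\|\le2\|W_T\|$.
\end{lemma}

\begin{proof}
We have $P=-\tau\nabla f(P)$. By nonexpansiveness, $\|W_{t+1}-P\|\le\|W_t-P\|+\eta\|\nabla f(P)\|$. Summing gives $\|W_T-P\|\le2\|P\|$, which proves the first claim.

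Nonexpansiveness also shows that $\|W_{t+1}-W_t\|=\eta\|\nabla f(W_t)\|$ is nonincreasing in $t$. This settles the second claim for $T=1$. With the descent inequality, it gives $f(W_t)-f(W_T)\ge\frac\eta2(T-t)\|\nabla f(W_T)\|^2$. Convexity and the descent inequality give, for every $U$,
\[
2\eta\,(f(W_{t+1})-f(U))\le\|W_t-U\|^2-\|W_{t+1}-U\|^2.
\]
Summing with $U=W_T$ yields $\|W_T\|^2\ge\frac12\eta^2T(T-1)\|\nabla f(W_T)\|^2$. For $T\ge2$ this is at least $\frac14\tau^2\|\nabla f(W_T)\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
By separability, for every $W$,
\begin{equation}\label{eq:perceptron}
\langle-\nabla f_J(W),W^*\rangle\ge\frac\gamma n\sum_{i\in J}G(D_{y_i}Wx_i).
\end{equation}
Let $P$ be as in Lemma~\ref{lem:gd} for $f_J$, and put $a=\|P\|/2$ and $u_i=D_{y_i}Px_i$. We show that $a\le3b$, and may assume $a>0$. Taking inner products of $P=-\tau\nabla f_J(P)$ with $W^*$ and with $P$ gives
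\begin{equation}\label{eq:kkt}
\frac\tau n\sum_iG(u_i)\le\frac{2a}\gamma,\qquad 4a^2=\frac\tau n\sum_i\sum_jg_j(u_i)\,u_i[j].
\end{equation}
All entries of $u_i$ are at most $2\sqrt2a\le3a$. Let $\Phi=\max_{\gamma\le\theta\le1}\theta G_+(\theta a)$. Then $mG_+(m)\le3a\Phi$ for $\gamma a\le m\le3a$. We claim that every $u$ with entries at most $3a$ satisfies
\begin{equation}\label{eq:split}
\sum_jg_j(u)\,(u[j]-\gamma a)\le3\kappa a\Phi.
\end{equation}
We check this for both terms in the definition of $\kappa$. Since $\tl$ is convex and nonincreasing, the left side is at most
\[
\tl(\gamma a\one)-\tl(u)\le\tl(\gamma a\one)-\tl(3a\one)=\int_{\gamma a}^{3a}G_+(m)\,dm\le3a\Phi\ln(3/\gamma).
\]
Alternatively, keep only the indices with $u[j]>\gamma a$. For these $u[j]\,G_+(u[j])\le3a\Phi$, so the left side is at most $3a\Phi\sum_jg_j(u)/G_+(u[j])$. This proves \eqref{eq:split}.

By \eqref{eq:kkt}, \eqref{eq:split} and $|J|\le2n$, we get $4a^2\le2a^2+6\kappa\tau a\Phi$. So $\theta a\le3\kappa\theta^2\tau G_+(\theta a)$ for some $\theta\in[\gamma,1]$, and \eqref{eq:R} gives $a\le B(3\kappa\tau)\le3b$.

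Lemma~\ref{lem:gd} now gives $\|W_T^J\|\le6a\le18b$. Summing \eqref{eq:perceptron} along the trajectory bounds the second quantity in the lemma by $\langle W_T^J,W^*\rangle/\gamma\le18b/\gamma$. The third bound follows from \eqref{eq:perceptron} at $W_T^J$ and the gradient bound of Lemma~\ref{lem:gd}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use the classical bound below to dispose of small error rates.

\begin{lemma}\label{lem:minimax}
For $\gamma\le\gamma_0$ and every $n$, there is a distribution with margin $\gamma$ on which $\E\,\err(W_T)\ge c\min\{1,1/(\gamma^2n)\}$ for all $T$.
\end{lemma}

\begin{proof}
Let $d=\lfloor1/\gamma^2\rfloor$. Put mass $\min\{1/d,1/(2n)\}$ on each of $e_2,\dots,e_d$ and the rest on $e_1$. Any labels $y_i$ are separated by $W^*=\gamma\sum_ie_{y_i}e_i^\top$. Each of $e_2,\dots,e_d$ is absent from the sample with probability at least $1/2$, and then $W_Te_i=0$, which counts as an error. (With random labels the bound holds, up to a factor $2$, under any tie-breaking rule.)
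\end{proof}

\subsection{The hard distribution}

Let $\tl$ be monotone. Fix $\theta\in[2\gamma,1]$, $\sigma\in[\gamma,1/5]$ and $p,q\le1/2$ with
\begin{equation}\label{eq:counts}
pn\ge1/\gamma^2,\qquad qn\ge40 .
\end{equation}
With $I$ uniform on $\{4,\dots,10n^2+3\}$, define
\[
(x,y)=\begin{cases}
(\theta e_1,\ 1)&\text{with probability }q\quad\text{(the anchor)},\\
(\sigma e_1+4\sigma e_2+\tfrac12e_I,\ 2)&\text{with probability }p\quad\text{(a noisy example)},\\
(e_3,\ 1)&\text{otherwise.}
\end{cases}
\]
All inputs have norm at most $1$. Let $W^*$ have first row $\frac12(e_1+e_3)$, second row $\frac12e_2$, and all other rows zero. Then $\|W^*\|\le1$, and all margins of $W^*$ are at least $\min\{\theta/2,3\sigma/2,1/2\}\ge\gamma$.

Let the sample contain $\hat qn$ anchors and $N=\hat pn$ noisy examples. Call it \emph{typical} if $\hat q\in[q/2,2q]$, $\hat p\in[p/2,2p]$, and the sampled indices $I$ are distinct. By Chebyshev's inequality and a union bound, this has probability at least $1-\frac4{pn}-\frac4{qn}-\frac1{20}\ge\frac34$.

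Fix a typical sample, and set $\lambda=17\sigma^2$ and $\lambda'=\lambda+1/(4N)$. By \eqref{eq:counts}, $\lambda'\le18\sigma^2\le1$. Define $a_t,h_t\in\R^k$ by $a_0=h_0=0$ and
\begin{align*}
w_t&=a_t+\sigma h_t,& a_{t+1}&=a_t-\eta\hat q\theta\,\nabla\ell_1(\theta w_t),\\
v_t&=\sigma a_t+\lambda'h_t,& h_{t+1}&=h_t-\eta\hat p\,\nabla\ell_2(v_t).
\end{align*}
By induction, $W_te_1=w_t$, $W_te_2=4\sigma h_t$, and $W_te_I=h_t/(2N)$ for each sampled index $I$. For an unsampled index, $W_te_I=0$. So the scores are $\theta w_t$ on the anchor, $v_t$ on each sampled noisy example, and $\sigma a_t+\lambda h_t$ on each unsampled one.

Write $A_t=a_t[1]$, $H_t=h_t[2]$ and $m_t=v_t[2]-v_t[1]$. Then
\[
A_{t+1}-A_t=\eta\hat q\theta\,G(\theta D_1w_t),\qquad H_{t+1}-H_t=\eta\hat p\,G(D_2v_t).
\]
The other entries of $a_t$ lie in $[-A_t,0]$, and the other entries of $h_t$ lie in $[-H_t,0]$. The same holds for the increments. Therefore
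\begin{gather}
\lambda'H_t-2\sigma A_t\le m_t\le2\lambda'H_t-\sigma A_t,\label{eq:m}\\
m_{t+1}-m_t\le2\lambda'(H_{t+1}-H_t)-\sigma(A_{t+1}-A_t).\label{eq:dm}
\end{gather}

\begin{lemma}\label{lem:order}
For all $t$ and all $j\ge3$, we have $v_t[2]-v_t[j]\ge(m_t+\sigma A_t)/4$.
\end{lemma}

\begin{proof}
By symmetry, swapping entries $2$ and $j$ of a vector $v$ swaps the same entries of $\nabla\ell_1(v)$. Smoothness then gives $|\partial_2\ell_1(v)-\partial_j\ell_1(v)|\le\mu|v[2]-v[j]|$. The increment of $h_t$ is nonnegative in entry $2$ and nonpositive in entry $j$. So if $w_t[2]\ge w_t[j]$, then
\[
w_{t+1}[2]-w_{t+1}[j]\ge(1-\eta\hat q\theta^2\mu)(w_t[2]-w_t[j])\ge0 .
\]
Hence $w_t[2]\ge w_t[j]$ for all $t$. Since $v_t=\sigma w_t+(\lambda'-\sigma^2)h_t$, we get $v_t[2]-v_t[j]\ge\lambda'H_t/2$. Now apply \eqref{eq:m}.
\end{proof}

The next lemma keeps $m_t$ below a barrier that descends to $r$.

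\begin{lemma}\label{lem:barrier}
Let $r>0$ and $Q,V\ge0$. Put $u^\circ=(r,Q,\dots,Q)$, and suppose that $144\,\sigma p\,G(u^\circ)\le V$. Define
\[
\Delta_t=r+(4Q-\sigma A_t/2)_+-m_t,
\]
so that $\Delta_0\ge0$. On a typical sample:
\begin{enumerate}
\item[(i)] if $\Delta_t\ge0$ and $A_{t+1}-A_t\ge\eta V$, then $\Delta_{t+1}\ge0$;
\item[(ii)] if $\Delta_T\ge0$, $\sigma A_T\ge8Q$ and $A_T\ge144\,\sigma pnr$, then $\err(W_T)\ge0.9p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By definition, $m_t\ge r-\Delta_t$ and $m_t+\sigma A_t\ge4Q-\Delta_t$. By Lemma~\ref{lem:order}, $D_2v_t\ge u^\circ-\Delta_t\one$ in every coordinate. Monotonicity and \eqref{eq:basic} give $G(D_2v_t)\le G(u^\circ)+\mu\Delta_t$. The barrier falls by at most $\sigma(A_{t+1}-A_t)/2$ in one step, so \eqref{eq:dm} yields
\begin{align*}
\Delta_{t+1}&\ge\Delta_t+\tfrac\sigma2(A_{t+1}-A_t)-2\lambda'\eta\hat p\,\big(G(u^\circ)+\mu\Delta_t\big)\\
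&\ge(1-2\eta\mu)\Delta_t+\tfrac{\eta\sigma}2\big(V-144\,\sigma p\,G(u^\circ)\big)\ \ge\ 0 .
\end{align*}

(ii) Here $m_T\le r$. Let $m'$ be the margin against class $1$ of an unsampled noisy example. Comparing its scores with $v_T$ gives
\[
\lambda'm'=\lambda m_T-\frac{\sigma\,(a_T[1]-a_T[2])}{4N}\le17\sigma^2r-\frac{\sigma A_T}{8pn}<0 .
\]
Unsampled noisy examples have total probability at least $p(1-\frac1{10n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\epsilon$ be the minimum in the statement, and take any $0<p\le\epsilon/600$. We show that $\cE(T)\ge cp$. If $pn<1/\gamma^2$, this follows from Lemma~\ref{lem:minimax}. Otherwise use the hard distribution with $q=1/2$, for which \eqref{eq:counts} holds, and fix a typical sample. Then $\hat q\in[1/4,1]$. The hypothesis of Lemma~\ref{lem:barrier} holds with $V=\theta G_+(6\theta b)/4$.

From $1/\gamma^2\le pn\le b/(600\sigma r)$ and $\gamma\le\sigma$ we get $r\le\sigma b/600$, so $r+4Q\le\sigma b$. Whenever $\Delta_t\ge0$ we therefore have $m_t\le\sigma b$, and \eqref{eq:m} gives $\sigma H_t\le(b+2A_t)/16$. The entries of $D_1w_t$ lie in $[A_t-2\sigma H_t,\ 2A_t+\sigma H_t]$. By monotonicity, $\Delta_t\ge0$ thus implies
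\begin{equation}\label{eq:anchor}
\tfrac14\eta\theta\,G_+\big(\theta(\tfrac{17}8A_t+\tfrac1{16}b)\big)\le A_{t+1}-A_t\le\eta\theta\,G_+\big(\theta(\tfrac34A_t-\tfrac18b)\big).
\end{equation}

We prove by induction that $\Delta_t\ge0$ and $A_t\le\frac32b+tb/T$ for $t\le T$. Both hold at $t=0$. Assume them for some $t<T$. Since $A_t\le\frac52b$, the argument of $G_+$ on the left of \eqref{eq:anchor} is at most $6\theta b$. So $A_{t+1}-A_t\ge\eta V$, and Lemma~\ref{lem:barrier}(i) gives $\Delta_{t+1}\ge0$. The argument on the right equals $\theta b-\frac34\theta(\frac32b-A_t)$. Since $\eta\theta G_+(\theta b)=b/T$ and $G_+$ is nonincreasing and $\mu$-Lipschitz,
\[
A_{t+1}\le A_t+b/T+(\tfrac32b-A_t)_+=\max\{A_t,\tfrac32b\}+b/T .
\]
This completes the induction.

Next, $A_T\ge b/4$. Otherwise $A_t<b/4$ for all $t\le T$, so the argument on the left of \eqref{eq:anchor} is always at most $\theta b$. Each increment is then at least $b/(4T)$, a contradiction.

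Hence $\sigma A_T\ge8Q$ and $A_T\ge144\,\sigma pnr$. Lemma~\ref{lem:barrier}(ii) applies to every typical sample, and $\E\,\err(W_T)\ge\frac34\cdot0.9p$.
\end{proof}

The distribution used in this proof depends only on $n,\gamma,\theta,\sigma$ and $p$.

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, we choose the mass of the anchor so that at time $T$ its margin has not passed an interval on which $G$ is nearly constant.

Let $B=B(\tau)$ be attained at $\theta_0$, and set
\[
M=\theta_0B=R_+(\theta_0^2\tau),\quad\theta=\max\{\theta_0,2\gamma\}\le2\theta_0,\quad r=R_-(\tau/n),\quad l=\lceil\log_2n\rceil .
\]
Take $\sigma=\gamma$, $Q=0$ and $p=10^{-4}\min\{1,F(\tau)/l\}$. By Lemma~\ref{lem:minimax} we may assume $pn\ge1/\gamma^2$. This gives $M\ge\gamma B\ge10^4lr$. Consequently
\[
\frac{G(M/2)}{G(M)}\le\frac{G(r)}{G(M)}=\frac{\theta_0^2nr}M\le n .
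\]
Split $[M/2,M]$ into $l$ intervals of length $\omega=M/(2l)$. One of them, say $[\xi,\xi+\omega]$, satisfies $G(\xi)\le2G(\xi+\omega)$.

For $\rho\in[0,1]$ let $\psi_\rho(z)=z+2\eta\rho\theta^2G(z)$. This map is nondecreasing because $2\eta\mu\le1$. Let $z_0(\rho)=0$ and $z_{t+1}(\rho)=\psi_\rho(z_t(\rho))$, a nondecreasing sequence. We have $z_T(0)=0$. Also $z_T(1)\ge M$, since otherwise $z_T(1)\ge2\tau\theta^2G(M)\ge2M$. By continuity, we can fix $\rho$ with $z_T(\rho)=\xi+\omega$. Monotonicity of $\psi_\rho$ gives $z_{t+1}\le\max\{z_t,\xi\}+2\eta\rho\theta^2G(\xi)$, and so
\begin{equation}\label{eq:flat}
\omega\le2\tau\rho\theta^2G(\xi).
\end{equation}

Take $q=\rho/2$. Since $G(\xi)\le G(r)=nr/\tau$, inequality \eqref{eq:flat} gives $qn\ge\omega/(4r)\ge40$, so \eqref{eq:counts} holds. On a typical sample $\hat q\in[\rho/4,\rho]$. The margin of the anchor is $u_t=2\theta(A_t-\sigma H_t)$, and it satisfies $u_{t+1}\le\psi_\rho(u_t)$. Hence $u_t\le z_t(\rho)\le\xi+\omega$ for $t\le T$. By \eqref{eq:flat},
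\[
A_{t+1}-A_t\ge\frac{\eta\rho\theta\,G(\xi)}8\ge\frac{\eta\,\omega}{16\tau\theta}\ge\eta V,\qquad V:=\frac B{64\,l\tau}.
\]
Since $\gamma F(\tau)G(r)=B/\tau$ and $144\cdot10^{-4}<1/64$, we have $144\,\gamma pG(r)\le V$. It follows also that $A_T\ge\tau V\ge144\,\gamma pnr$. Both parts of Lemma~\ref{lem:barrier} apply, and $\cE(T)\ge\frac34\cdot0.9p$.
\end{proof}

\section{Proofs for Section~\ref{sec:char}}\label{app:sub}

In terms of the template, submodularity consists of three conditions: $G$ is nonincreasing in each coordinate; $g_i$ is nondecreasing in $u[j]$ for $j\ne i$; and $g_i(u+m\one)$ is nonincreasing in $m$.

\begin{lemma}\label{lem:sub}
A submodular template satisfies $G_+\le(k-1)G_-$ and $\kappa\le1+\ln(k-1)$. Moreover, for all $r$ and $Q$, $G(r,Q,\dots,Q)\le G_-(r)+G_+(Q)$.
\end{lemma}

\begin{proof}
We first show that $g_j(u)\le G_-(u[j])$. Let $u'$ have some entry at most $u[j]$. By symmetry we may assume that it is entry $j$. The coordinatewise maximum $u''$ of $u$ and $u'$ has $u''[j]=u[j]$, so $g_j(u)\le g_j(u'')\le G(u'')\le G(u')$. Taking the infimum over $u'$ proves the claim. Summing it at $u=m\one$ gives $G_+\le(k-1)G_-$.

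Let $u^\circ=(r,Q,\dots,Q)$. If $r\ge Q$, then $G(u^\circ)\le G_+(Q)$. Otherwise $g_1(u^\circ)\le G_-(r)$, and $g_j(u^\circ)\le g_j(Q\one)$ for $j\ge2$. Summing proves the last statement.

To bound $\kappa$, sort $u$ in increasing order. Raise its first $j$ entries to $u[j]$, and call the result $u'$. By symmetry, $g_j(u)\le g_j(u')\le G(u')/j\le G_+(u[j])/j$. So $\kappa\le\sum_{j<k}1/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\emph{Parts (a) and (b).} The upper bound is \eqref{eq:upper}. Fix a real $\tau>0$, let $B=B(\tau)$ be attained at $\theta_0$, and set $M=\theta_0B$, $\theta=\max\{\theta_0,2\gamma\}$, $\sigma=800\gamma$ and $r=R_-(\tau/n)$. Suppose that at some time $T'$ the number $b=R_+(\theta^2\eta T')/\theta$ satisfies
\begin{equation}\label{eq:good}
b\ge B/25,\qquad\theta G_+(6\theta b)\ge B/(\Gamma'\tau)
\end{equation}
with $\Gamma'\ge1$. Then $Q=25\gamma b\ge\gamma B$. Since $\gamma B\ge R_+(\gamma^2\tau)$, we have $G_+(\gamma B)\le B/(\gamma\tau)$. By Lemma~\ref{lem:sub},
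\[
G(r,Q,\dots,Q)\le\frac{nr}\tau+\frac B{\gamma\tau}=\frac B{\gamma\tau}\Big(\frac1{F(\tau)}+1\Big).
\]
Theorem~\ref{thm:lower} at time $T'$ then gives $\cE(T')\ge(c/\Gamma')\min\{1,F(\tau)\}$.

For (b), take $\tau=\eta T$ and $T'=T$. Then $b\ge M/\theta\ge B/2$ and $\theta G_+(6\theta b)\ge b/(\Gamma\tau)$, so \eqref{eq:good} holds with $\Gamma'=2\Gamma$.

For (a), let $\tau$ be large, and let $T'$ be the last time at which $\theta b\le M/6$. As $\tau\to\infty$, both $M$ and $T'$ tend to infinity. By \eqref{eq:R}, $\theta b\ge M/12$, so $b\ge B/24$. Also $\theta G_+(6\theta b)\ge\theta_0G_+(M)=B/\tau$. So \eqref{eq:good} holds with $\Gamma'=1$, and we take the limit superior in $\tau$.

\emph{Part (c).} By Lemma~\ref{lem:sub}, $G_-$ is positive everywhere and $R_-(s)\le R_+(s)\le R_-(ks)$. For $N\ge1$, let $\Lambda(N)=\limsup_{s\to\infty}R_-(Ns)/R_-(s)\ge1$. Taking $\theta=\gamma$ in the definition of $B$, and using \eqref{eq:upper}, we get
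\[
F_\infty\ge\frac{\Lambda(\gamma^2n)}{\gamma^2n},\qquad\cE_\infty\le\frac{72\,\Lambda(k\kappa n)}{\gamma^2n}.
\]
It suffices to show that $\Lambda(N)\ge N^{1/(1+\nu)}$, and that $\Lambda(N)=O(N^{1/(1+a)})$ for $0\le a<\nu$. (When $\nu=0$, the upper bound in (c) is trivial.)

Let $a<\nu$ and $\lambda=R_-(Ns)/R_-(s)$. For large $s$,
\[
\lambda=N\,\frac{G_-(\lambda R_-(s))}{G_-(R_-(s))}\le CN\lambda^{-a}.
\]
Hence $\Lambda(N)\le(CN)^{1/(1+a)}$.

Conversely, suppose that $\Lambda(N)<N^{1/(1+\nu)}$. Then $N>1$, $\nu$ is finite, and $\Lambda(N)<N^{1/(1+a)}$ for some $a>\nu$. Iterating gives $R_-(ts)\le Nt^{1/(1+a)}R_-(s)$ for all $t\ge1$ and all large $s$. Given a large $m$ and $\lambda\ge1$, take $s=m/G_-(m)$ and $t=\lambda G_-(m)/G_-(\lambda m)\ge1$. Then $R_-(s)=m$ and $R_-(ts)=\lambda m$, so $t\ge(\lambda/N)^{1+a}$. This says that $G_-(\lambda m)\le N^{1+a}\lambda^{-a}G_-(m)$, contradicting $a>\nu$.

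\emph{Part (d).} Since $G_-$ is nonincreasing and $\int_0^\infty G_-\le\int_0^\infty G_+\le\tl(0)$, we have $mG_-(m)\to0$. So the positive continuous function $R_-(s)^2/s=R_-(s)G_-(R_-(s))$ tends to zero. Maximizing it over half-lines gives arbitrarily large $s$ with $R_-(ts)\le\sqrt t\,R_-(s)$ for all $t\ge1$. For such $s$,
\[
B(\kappa ns)\le\max_{\gamma\le\theta\le1}\frac{R_-(k\kappa\theta^2ns)}\theta\le\sqrt{k\kappa n}\,R_-(s).
\]
Apply \eqref{eq:upper} at $T=\lceil ns/\eta\rceil$. By \eqref{eq:R}, the rounding costs a factor that tends to $1$.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:overfit}]
For the staircase loss, $G$ is positive, nonincreasing, $1$-Lipschitz and at most $e^{-m}$. For \eqref{eq:mixed},
\[
G(u)=\sum_j(1-u[j])_++\frac1{1+e^{\bar u}},
\]
so the template is monotone, with $G_-(m)\ge(1-m)_+$. Its tail bound follows from $(1-m)_+^2\le e^{-m}$ for $m\ge0$ and $e^{-\bar u}\le\frac12\sum_je^{-u[j]}$.

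In both cases $R_-(1)\ge c$, and $G_+(m)\le e^{-m}$ for $m\ge1$, so $R_+(s)\le1+\ln(1+s)$. The bound at $T=\lceil n/\eta\rceil$ follows from \eqref{eq:upper}. Also $B(\kappa\tau)/\tau\to0$. By the last inequality of Lemma~\ref{lem:norm}, every training example eventually has $G<G_-(0)$, and is then classified correctly.

(a) The function $G$ is constant on intervals whose endpoints have unbounded ratio. So $\nu=0$, and Theorem~\ref{thm:sub}(c) applies.

(b) Use Theorem~\ref{thm:lower} with $\theta=2\gamma$, $\sigma=800\gamma$ and $r=1$. As $T\to\infty$, both $b$ and $Q=25\gamma b$ tend to infinity. Since $k\ge3$, the mean of $(1,Q,\dots,Q)$ is at least $Q/2\ge6\theta b$. So $G(1,Q,\dots,Q)\le G_+(6\theta b)$ once $Q\ge1$. The minimum in Theorem~\ref{thm:lower} is therefore at least $1/400$ for all large $T$. Its proof, with the fixed value $p=1/240000$, uses the same distribution for all these $T$.
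\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
Note that $g(m)\to0$ as $m\to\infty$, because $\phi$ is bounded below. The sum template has $g_j(u)=g(u[j])$. It is submodular, with $\mu=k$, $G_-=g$, $G_+=(k-1)g$ and $\kappa=1$. Hence $R_+(s)=R_-((k-1)s)$.

For the soft template, let $S=-\ln\sum_je^{-u[j]}$ and $\zeta_j=e^{S-u[j]}$, so that $\zeta$ is a probability vector. The Hessian is
\[
\phi''(S)\zeta\zeta^\top+g(S)\big(\operatorname{diag}\zeta-\zeta\zeta^\top\big),
\]
which lies between $0$ and $\operatorname{diag}\zeta$. So the template is convex, and we may take $\mu=2$. We have $G=g(S)$ and $g_j=g(S)e^Se^{-u[j]}$. The function $g(S)e^S$ is nondecreasing in $S$ because $\phi''\le g$. Moreover, $S$ increases in each coordinate, and $\zeta$ is invariant under shifts along $\one$. These facts give the three conditions for submodularity.

Here $G_-=g$ and $G_+(m)=g(m-\ln(k-1))$, so $R_-\le R_+\le R_-+\ln(k-1)$. Since $\ln g$ is nonincreasing and $1$-Lipschitz,
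\[
G_+(u[j])=g\big(S-\ln((k-1)\zeta_j)\big)\ge g(S)\min\{1,(k-1)\zeta_j\}.
\]
Thus $\kappa\le\sum_j\max\{\zeta_j,\frac1{k-1}\}\le2$.

(a) For the logistic loss, $R_-(s)=\Theta(\ln(1+s))$. For both templates $R_+(s)\le R_-(ks)$, so \eqref{eq:upper} gives
\[
\cE(T)=O\Big(\frac{\ln(1+k\tau)}{\gamma^2n\ln(1+\tau/n)}\Big).
\]
If $\tau\ge kn^2$, then $k\tau\le(\tau/n)^2$, and the ratio of logarithms is at most $2$. The lower bound is Lemma~\ref{lem:minimax}.

(b) Now $R_-(s)=\Theta(s^{1/(\alpha+2)})$ for $s\ge1$. The exponent is below $1/2$, so for large $\tau$ the maximum in $B(\tau)$ is attained at $\theta=\gamma$ up to constants. Hence $F_\infty=\Theta((\gamma^2n)^{1/(\alpha+2)-1})$ for the soft template, and it is larger by a factor $\Theta(k^{1/(\alpha+2)})$ for the sum template. Theorem~\ref{thm:sub}(a) completes the proof.
\end{proof}

\end{document}
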